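# A Lower Bound for Line Search Methods Built from Successive Gradients

Claude

*Autonomous unpublished manuscript*

The sufficient descent method of Qian and Cui forms its direction from two successive gradients. In this paper, we bound what can be gained by changing its parameters, its step sizes, or the number of gradients. We allow any combination of the last $m$ gradients, with coefficients of any sign and size chosen with full knowledge of the objective. Each step must satisfy an Armijo condition or come from an exact line search. For fixed $m$, a fixed Armijo constant, and every large $N$, we construct one smooth convex function of at most $N^2$ variables on which all these methods have normalized error at least of order $N^{-8/5}(\ln N)^{-16/5}$ after $N$ steps. Under these line searches, Nesterov's rate $N^{-2}$ requires $m$ to be at least of order $\sqrt N/\ln^4N$. We do not determine whether the exponent $8/5$ is sharp.

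## 1. Introduction

We study the problem
$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$
where $f$ is convex, has bounded level sets, and has an $L$-Lipschitz gradient. A line search method for (1) produces the points
$$x_{k+1}=x_k+\alpha_kd_k,\qquad k=0,1,2,\ldots.\tag{2}$$
We write $g_k=\nabla f(x_k)$, $y_{k-1}=g_k-g_{k-1}$, $s_k=x_{k+1}-x_k$, and $u_+=\max\{u,0\}$. Norms are Euclidean, $f^*$ is the minimum value, and $R$ bounds the distance from $x_0$ to a minimizer $x^*$.

In [1], Zhang et al. used the direction
$$d_k=-g_k+g_{k-1}-\frac{g_k^\top g_{k-1}}{\|g_k\|^2}\,g_k.\tag{3}$$

In [2], Qian and Cui introduced a family of sufficient descent directions and analyzed the member
$$d_k=-g_k+\beta_kg_{k-1}-\theta_ky_{k-1},\qquad \beta_k=\frac{g_k^\top y_{k-1}}{\|g_{k-1}\|^2},\quad\theta_k=\frac{\|g_k\|^2}{\|g_{k-1}\|^2}.\tag{4}$$
They proved $\liminf\|g_k\|=0$, without convexity, for backtracking on either of the conditions
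$$f(x_{k+1})\le f(x_k)+\delta g_k^\top s_k,\tag{5}$$
$$f(x_{k+1})\le f(x_k)-\delta\|s_k\|^2.\tag{6}$$
They stressed that (4) needs only two successive gradients, and they proposed to look for better members of their family.

Both (3) and (4) are instances, with $m=2$, of
$$d_k\in\operatorname{span}\{g_j:j\in W_k\},\qquad W_k=\{j\ge0:k-m<j\le k\}.\tag{7}$$
When all past gradients are available, the optimal error after $N$ steps has order $LR^2/N^2$ [3]. We ask whether better formulas for $\beta_k$, $\theta_k$, and $\alpha_k$, or a larger fixed $m$, can reach this order.

For $m=1$, Altschuler and Parrilo [4] obtained the rate $N^{-\log_2(1+\sqrt2)}$ with step sizes fixed in advance. Following [5–7], Jeong and Hong [8] proved that no such schedule is faster. Their bound does not extend to adaptive steps, as Divilkovskiy [9] showed. For deterministic adaptive scalar steps, lower bounds are given in [10] when an error bound is demanded at every iterate.

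Recently, Kuruzov et al. [11] obtained the result closest to ours. They considered exact minimization over the span of the last $m$ gradients and steps. On strongly convex functions with condition number $\kappa\gg m^2$, this rule needs $\Omega((\kappa/m)\ln(1/\varepsilon))$ iterations as $\varepsilon\to0$. Their proof prescribes the trajectory of this greedy rule, so it does not restrict other choices of the coefficients.

Arbitrary coefficients cause a difficulty that first appears at $m=2$. If $f$ is quadratic and $x_{k-1}\ne x_k$ lie on the line $x_0+\mathbb Rg_0$, then $g_0$ is an affine combination of $g_{k-1}$ and $g_k$. Thus the term $y_{k-1}$, with a large coefficient, can keep an old gradient available indefinitely. A short window need not mean a short memory.

We prove a lower bound that places no restriction on the coefficients. Fix the line search constant. If $m\ge2$ is at most a small multiple of $\sqrt N/\ln^4N$, then there is one function on which every sequence satisfying (7), together with (5), (6), or exact line search, has
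$$f(x_N)-f^*\ge\frac{c\,LR^2}{m^{4/5}N^{8/5}(\ln N)^{16/5}}.\tag{8}$$
Here $c>0$ depends only on $\delta$ in the case (5) and on $L/\delta$ in the case (6). To our knowledge, the classical order $N^{-2}$ was the only lower bound known for this class, even for $m=2$.

Several ingredients have precedents. Chebyshev polynomials are a standard tool for quadratic lower bounds [12]. One-dimensional functions that penalize long steps appear in [13, 14], and [14] combines them with a quadratic bound. Components that become active one after another appear in [5, 6]. The new ingredient is a quadratic whose center moves in a fresh direction whenever a certain radius doubles, together with Lemma 8, which controls arbitrary coefficients on this function.

Section 2 describes the class of methods. Section 3 constructs the function and proves the lower bound. Section 4 compares the bound with other results, and Section 5 concludes.

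## 2. General Algorithm

Define
$$D_f(x',x)=f(x')-f(x)-\nabla f(x)^\top(x'-x).\tag{9}$$
The methods covered by our result are the following.

**Algorithm 1.**

*Step 1.* Fix an integer $m\ge2$, a number $K\ge1$, and a point $x_0$. Put $k=0$.

*Step 2.* Choose any $d_k$ satisfying (7).

*Step 3.* Choose any real $\alpha_k$ for which the point (2) satisfies
$$\min\{D_f(x_{k+1},x_k),\,D_f(x_k,x_{k+1})\}\le K\bigl(f(x_k)-f(x_{k+1})\bigr).\tag{10}$$

*Step 4.* Increase $k$ by one and return to Step 2.

The choices may depend on $N$ and on the entire function $f$. In particular, evaluations at trial points are free, although only gradients at the iterates enter (7).

**Theorem 2.** *Let $f$ be convex with an $L$-Lipschitz gradient. Then (10) holds*

*(i) with $K=1/\delta$, if (5) holds and $0<\delta<1$;*

*(ii) with $K=\max\{1,L/(2\delta)\}$, if (6) holds and $\delta>0$;*

*(iii) with $K=1$, if $g_{k+1}^\top s_k\le0$, and in particular for exact line search.*

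*Proof.* Under (5), we have
$$0\le D_f(x_{k+1},x_k)\le(\delta^{-1}-1)\bigl(f(x_k)-f(x_{k+1})\bigr),$$
which gives (i). The inequality $D_f(x_{k+1},x_k)\le L\|s_k\|^2/2$ gives (ii). The identity $D_f(x_k,x_{k+1})=f(x_k)-f(x_{k+1})+g_{k+1}^\top s_k$ gives (iii). □

The Wolfe, strong Wolfe, and Goldstein rules all contain (5), so they are covered as well.

## 3. Lower Bound Analysis

Our function is a direct sum of components. Each component starts with slope $-1$ and changes its form at a prescribed position $b$. Until then, all components travel the same distance $t_k$. Components of the first kind limit the jumps of $t_k$, and components of the second kind prevent $t_k$ from advancing quickly by smaller steps.

We begin with a form of Markov's inequality for polynomials.

**Lemma 3.** *For every integer $J\ge2$, there are a diagonal matrix $A$ of order $J+1$, with diagonal entries in $[J^{-2},1]$, and a unit vector $v$ such that*
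$$|q'(0)|\le5J^2\|q(A)v\|\tag{11}$$
*for all real polynomials $q$ of degree at most $J$.*

*Proof.* Let $Q(\lambda)$ be the Chebyshev polynomial of degree $J$ evaluated at $(1+J^{-2}-2\lambda)/(1-J^{-2})$. There are nodes $J^{-2}=\lambda_0<\cdots<\lambda_J=1$ with $Q(\lambda_i)=(-1)^i$.

Let $\pi_i$ be the Lagrange basis at these nodes. The sign of $\pi_i(0)$ is $(-1)^i$, and $\pi_i'(0)=-\pi_i(0)\sum_{j\ne i}\lambda_j^{-1}$. Hence $\sum_i|\pi_i'(0)|=|Q'(0)|$. Take $A=\operatorname{diag}(\lambda_i)$ and $v_i^2=|\pi_i'(0)|/|Q'(0)|$. Interpolation and the Cauchy–Schwarz inequality give
$$|q'(0)|\le|Q'(0)|\sum_iv_i^2|q(\lambda_i)|\le|Q'(0)|\,\|q(A)v\|.$$

With $e^\gamma=(J+1)/(J-1)$, we have $\cosh\gamma=(1+J^{-2})/(1-J^{-2})$, and differentiation gives $|Q'(0)|=J^2\sinh(J\gamma)$. Since $e^{J\gamma}\le9$ for $J\ge2$, (11) follows. □

Fix a $C^2$ function $\chi$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Define the absolute constants
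$$\eta=\frac1{2\max|\chi''|+6\max|\chi'|}\le\frac1{12},\qquad C_0=\lceil5/\eta\rceil.$$
Let $I=\lceil\log_2J\rceil$ and $\Theta_i=2^iJ$. For $p=(p_0,w^0,\ldots,w^I)$, with $p_0\in\mathbb R$ and $w^i\in\mathbb R^{J+1}$, put
$$S(p)=\frac12\|p\|^2-\eta\sum_{i=1}^I\Theta_i\,\chi\!\left(\frac{\|p\|}{\Theta_i}\right)v^\top w^i.\tag{12}$$
For $b\ge0$ and $X=(\xi,z^0,\ldots,z^I)$ of the same dimensions, define
$$\begin{gathered}
w^i=A^{1/2}z^i,\qquad \zeta=\frac{\xi-b}{J}-v^\top w^0,\qquad p=(\zeta_+,w^0,\ldots,w^I),\\
F_b(X)=-\xi+S(p).
\end{gathered}\tag{13}$$
We call $r=r(X)=\|p\|$ the *radius* of $X$. By (13),
$$\xi-b\le\sqrt2\,Jr,\qquad\|(z^0,\ldots,z^I)\|\le Jr.\tag{14}$$

**Lemma 4.** *The function $F_b$ is convex, has bounded level sets, and has a $5$-Lipschitz gradient. Moreover,*
$$D_{F_b}(X',X)\ge\tfrac14\bigl(r(X')-r(X)\bigr)^2.\tag{15}$$
*At each $X$ there is a scalar $\sigma>0$ such that*
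$$\begin{gathered}
\partial_\xi F_b=-1+\phi^0/J,\qquad\nabla_{z^i}F_b=A^{1/2}(\sigma w^i-\phi^iv)\quad(0\le i\le I),\\
\phi^0=\sigma\zeta_+,\qquad\phi^i=\eta\Theta_i\chi(r/\Theta_i)\quad(1\le i\le I).
\end{gathered}\tag{16}$$
*Finally, $F_b(0)=0$. If $T\ge\max\{2b,8J^2\}$, then $F_b\ge-T$ and every minimizer satisfies $\|X\|^2\le5T^2$.*

*Proof.* The Hessian of the $i$th term of the sum in (12) vanishes outside the shell $\Theta_i/2<\|p\|<\Theta_i$. Inside the shell, its norm is at most $\max|\chi''|+3\max|\chi'|$. The shells are disjoint, so the eigenvalues of $\nabla^2S$ lie in $[1/2,3/2]$.

The gradient of $S$ is $\sigma p$ minus the vector with entry $\eta\Theta_i\chi(r/\Theta_i)v$ in each block $i\ge1$, where
$$\sigma=1-\frac\eta r\sum_{i=1}^I\chi'(r/\Theta_i)\,v^\top w^i\ge\frac56,$$
and $\sigma=1$ near $p=0$. In particular, $\partial S/\partial p_0=\sigma p_0$ vanishes when $p_0=0$. Therefore $(\zeta,w)\mapsto S(\zeta_+,w)$ is continuously differentiable, with the $3/2$-Lipschitz gradient $\nabla S(p)$. The chain rule gives (16). The linear part of the map $X\mapsto(\zeta,w)$ has squared norm at most $3$, so $\nabla F_b$ is $9/2$-Lipschitz.

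If primes denote the quantities belonging to $X'$, then
$$D_{F_b}(X',X)=D_S(p',p)+\sigma\zeta_+(\zeta'_+-\zeta')\ge\tfrac14\|p'-p\|^2.$$
This proves convexity and (15).

Since $S(0)=0$ and $\nabla S(0)=0$, we have $S(p)\ge r^2/4$. Thus $F_b\ge-\xi$, and (14) gives
$$F_b(X)\ge-b-\sqrt2Jr+\frac{r^2}4\ge-b-4J^2+\frac{r^2}8\ge-T+\frac{r^2}8.$$
These two bounds and (14) show that the level sets are bounded. At $X=0$ we have $p=0$, so $F_b(0)=0$. A minimizer therefore has $r^2\le8T$, and hence $Jr\le T$ and $0\le\xi\le2T$. By (14), $\|X\|^2\le5T^2$. □

For a positive integer $Z$, set
$$\ell=C_0J^2,\qquad\Lambda=20\ell I^2,\qquad T=2Z\Lambda,\qquad h=32\sqrt{KT}.\tag{17}$$
Let $G_b(u)=-u+\frac12(u-b)_+^2$. This function has the minimizer $b+1$ and the minimum $-b-\frac12$. Our test function is
$$f(x)=\frac1T\sum_{b=0}^{T-1}G_b(u^b)+\frac1Z\sum_{a=0}^{Z-1}F_{a\Lambda}(X^a),\qquad x=\left(\Bigl(\frac{u^b}{\sqrt T}\Bigr)_b,\Bigl(\frac{X^a}{\sqrt Z}\Bigr)_a\right).\tag{18}$$
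It has at most $2T$ variables. By Lemma 4, it is convex, has bounded level sets and a $5$-Lipschitz gradient, and satisfies
$$f(0)-f^*\le2T,\qquad\|x^*\|^2\le6T^2.\tag{19}$$

**Assumption 5.** The following two conditions hold.

(i) The parameters satisfy $Z\ge4N/J$ and $m^2h^3\le J^4$.

(ii) The points $x_0=0,x_1,\ldots,x_N$ are produced by Algorithm 1 on the function (18).

Part (i) implies $h\le J^{4/3}\le\ell\le T/2$. By part (ii), there are real numbers $c_{kj}$ with $s_k=-\sum_{j\in W_k}c_{kj}g_j$. The scaling in (18) makes each $u^b$ and each $X^a$ obey this same recurrence, with the gradient of its own component.

For a scalar sequence $\phi$, define the sequence $H\phi$ by
$$(H\phi)_0=0,\qquad(H\phi)_{k+1}=(H\phi)_k+\sum_{j\in W_k}c_{kj}\phi_j.\tag{20}$$
Put $t=H\mathbf 1$, where $\mathbf 1$ is the constant sequence, and $M_k=\max_{j\le k}t_j$. Since $G_b'=-1$ on $(-\infty,b]$, induction shows that, for $k<N$,
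$$M_k\le b\quad\Longrightarrow\quad u^b_j=t_j\ \text{ for all }j\le k+1.\tag{21}$$

Let $E$ be the union of those intervals $(\min\{M_k,T\},\min\{M_{k+1},T\}]$, $k<N$, whose length exceeds $h$. We write $|E|$ for its total length. Let $r^a_k$ be the radius of $X^a_k$, and put
$$V_a=\sum_{k<N}(r^a_{k+1}-r^a_k)^2.$$

**Lemma 6.** *Under Assumption 5,*
$$\sum_{a=0}^{Z-1}V_a\le8KTZ,\qquad|E|\le\frac T{16}.\tag{22}$$

*Proof.* As $G_b$ is convex with a $1$-Lipschitz derivative,
$$D_{G_b}(u',u)\ge\tfrac12\bigl((u'-b)_+-(u-b)_+\bigr)^2.$$
This lower bound and the one in (15) are symmetric in the two points. Summing (10) and using (19), we obtain
$$\frac1{2T}\sum_{k<N}\sum_b\bigl((u^b_{k+1}-b)_+-(u^b_k-b)_+\bigr)^2+\frac1{4Z}\sum_aV_a\le2KT.\tag{23}$$
The first claim follows.

Suppose that step $k$ contributes an interval of length $\Delta>h$ to $E$. Then $M_k+\Delta\le\min\{t_{k+1},T\}$. The interval $[M_k,M_k+\Delta/2]$ contains at least $\Delta/4$ integers $b$, all in $[0,T)$. For each of them, (21) gives $u^b_k\le b$ and $u^b_{k+1}\ge b+\Delta/2$. Step $k$ therefore contributes at least $\Delta^3/16\ge h^2\Delta/16$ to the double sum in (23). Hence $h^2|E|/16\le4KT^2$, which is the second claim. □

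In the next two lemmas we fix $a$, write $b=a\Lambda$, and omit the superscript $a$. We suppose that $M_N>b$ and let $k_a\ge1$ be the first index with $t_{k_a}>b$. We also put
$$\mathcal K=\{k:k_a\le k\le\min\{k_a+J,N\}\},\qquad\chi^i_k=\chi(r_k/\Theta_i).$$

**Lemma 7.** *Under Assumption 5, $r_k=0$ for $k<k_a$. For $k\in\mathcal K$ and $1\le i\le I$,*
$$t_k-b\le\ell\,\frac{r_k}J,\qquad|(H\chi^i)_k|\le\ell\,\frac{r_k}{\Theta_i}.\tag{24}$$

*Proof.* At a point $(\xi,0)$ with $\xi\le b$, the radius is zero and $\nabla F_b=(-1,0)$. By induction, $X_k=(t_k,0)$ for $k\le k_a$, and $r_k=\phi^i_k=0$ for $k<k_a$.

By (16), for $0\le i\le I$ we have $w^i_k=q^i_k(A)v$, where $q^i_0=0$ and
$$q^i_{k+1}(\lambda)=q^i_k(\lambda)-\lambda\sum_{j\in W_k}c_{kj}\bigl(\sigma_jq^i_j(\lambda)-\phi^i_j\bigr).$$
Here $\sigma_j$ and $\phi^i_j$ are the numbers that occur along the given sequence. The polynomial $q^i_k$ vanishes for $k\le k_a$ and has degree at most $k-k_a$ afterwards. It satisfies $q^i_k(0)=0$ and $(q^i_k)'(0)=(H\phi^i)_k$. Lemma 3 therefore gives
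$$|(H\phi^i)_k|\le5J^2\|w^i_k\|\le5J^2r_k,\qquad k\in\mathcal K.$$

For $i\ge1$, division by $\eta\Theta_i$ gives the second inequality in (24). By (16), we also have $\xi_k=t_k-(H\phi^0)_k/J$. Together with (14), this yields $t_k-b\le(\sqrt2+5)Jr_k$, which gives the first. □

Call an index $k\in\mathcal K$ *calm* if $|r_j-r_k|\le J$ for all $j\in W_k$. The next lemma shows that the values of $t_k$ at calm indices are confined to a few clusters.

**Lemma 8.** *Let Assumption 5 hold, and suppose that $r_k\le\Theta_I$ for all $k\in\mathcal K$. Then there is a set $O$ of at most $I$ real numbers such that every calm index satisfies*
$$t_k\le b+3\ell I\qquad\text{or}\qquad\operatorname{dist}(t_k,O)\le3\ell I.\tag{25}$$
*At most $m^2V_a/J^2$ indices of $\mathcal K$ are not calm.*

*Proof.* For $1\le i\le I$, consider the maximal intervals $\{k^-,\ldots,k^+\}$ of $\mathcal K$ on which $r_k\ge\Theta_i$. Call such an interval an *$i$-stretch* if it has at least $m$ elements.

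If $k^-+m-1\le k\le k^+$, then $\chi^i_j=1$ for all $j\in W_k$. By (20), the sequences $H\chi^i$ and $t$ have the same increment at step $k$, whatever the coefficients are. Hence $t_k-(H\chi^i)_k$ equals a constant $o$, which we call the *center* of the stretch, for all $k\in\mathcal K$ with $k^-+m-1\le k\le k^++1$. On this range, (24) gives
$$|t_k-o|\le\ell\,r_k/\Theta_i.\tag{26}$$

Call a stretch *open* if it contains the last index of $\mathcal K$, and *closed* otherwise. For each $i$, at most one $i$-stretch is open. Let $O$ be the set of centers of the open stretches.

Take a closed $i$-stretch with center $o$, and let $k=k^++1$. Then $r_k<\Theta_i$, so $|t_k-o|\le\ell$ by (26). There are two cases.

*Case 1* ($i\ge2$). The stretch lies in an $(i-1)$-stretch, with center $o'$. The index $k$ belongs to the range of (26) for that stretch. Thus $|t_k-o'|\le2\ell$, and $|o-o'|\le3\ell$.

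*Case 2* ($i=1$). Since $r_k<2J$, the first inequality in (24) gives $t_k\le b+2\ell$. Thus $o\le b+3\ell$.

Starting from any $i$-stretch, apply Case 1 until an open stretch or a closed $1$-stretch is reached. It follows that the center of every $i$-stretch satisfies
$$o\le b+3\ell i\qquad\text{or}\qquad\operatorname{dist}(o,O)\le3\ell i.\tag{27}$$

Now let $k$ be calm. If $r_k<3J$, then $t_k\le b+3\ell$ by (24). Otherwise, take the largest $i$ with $\Theta_i\le r_k-J$. Then $1\le i\le I-1$ and $r_k<2\Theta_i+J\le3\Theta_i$. Every $j\in W_k$ has $r_j\ge\Theta_i>0$, and hence $j\ge k_a\ge1$. So $W_k$ has exactly $m$ elements and lies in an $i$-stretch. Now (26) gives $|t_k-o|\le3\ell$, and (27) gives (25).

If $k$ is not calm, the Cauchy–Schwarz inequality gives
$$\sum_{j\in W_k,\ j<k}(r_{j+1}-r_j)^2>\frac{J^2}m.$$
Each increment occurs in at most $m$ of these sums, which proves the last claim. □

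**Lemma 9.** *Under Assumption 5, $M_N\le T/2$.*

*Proof.* Assume to the contrary that $M_N>T/2=Z\Lambda$. For $0\le a\le Z$, let $k_a$ be the first index with $t_{k_a}>a\Lambda$. For $0\le a<Z$, consider the conditions
$$k_{a+1}-k_a\le J,\qquad V_a\le32KT=\frac{h^2}{32},\qquad\bigl|E\cap(a\Lambda,(a+1)\Lambda]\bigr|\le\frac\Lambda4.\tag{28}$$
Since $N\le ZJ/4$, fewer than $Z/4$ values of $a$ violate the first. By (22), fewer than $Z/4$ violate the second and fewer than $Z/2$ violate the third. We can therefore fix an $a$ satisfying all three. Put $b=a\Lambda$.

Let $U$ be the part of $(b,\infty)$ covered by the intervals $[t_k-h,t_k]$, $k\in\mathcal K$. We estimate $|U|$ in two ways.

Take $s\in(b,b+\Lambda-h]\setminus E$. There is a $k\le N$ with $M_{k-1}<s\le M_k=t_k$. Since $s\notin E$, we have $\min\{M_k,T\}\le M_{k-1}+h<T$. Hence $s\le t_k\le s+h\le b+\Lambda$. This implies $k_a\le k<k_{a+1}$, so $k\in\mathcal K$ and $s\in U$. By (28) and $h\le\ell$,
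$$|U|\ge\tfrac34\Lambda-h\ge14\ell I^2.\tag{29}$$

On the other hand, $r_{k_a-1}=0$. For $k\in\mathcal K$, the Cauchy–Schwarz inequality gives
$$r_k^2\le(J+1)V_a\le Jh^2\le J^4\le\Theta_I^2.$$
So Lemma 8 applies. The calm indices contribute at most $3\ell I+I(6\ell I+h)\le10\ell I^2$ to $|U|$. The other indices contribute at most
$$\frac{hm^2V_a}{J^2}\le\frac{m^2h^3}{J^2}\le J^2\le\ell.$$
Thus $|U|\le11\ell I^2$, which contradicts (29). □

**Theorem 10.** *There is an absolute constant $C$ with the following property. Let $m,N\ge2$ be integers, let $K\ge1$ and $L,R>0$, and suppose that*
$$P:=C\,K^{3/5}m^{4/5}N^{8/5}(\ln N)^{16/5}\le N^2.\tag{30}$$
*Then there is a convex function of at most $N^2$ variables, with bounded level sets, an $L$-Lipschitz gradient, and $\|x^*\|\le R$, on which every sequence produced by Algorithm 1 from $x_0=0$ satisfies*
$$f(x_k)-f^*\ge\frac{LR^2}P,\qquad\|g_k\|\ge\frac{LR}P,\qquad0\le k\le N.\tag{31}$$

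*Proof.* Put $C_1=1800C_0$ and $C=240\cdot128\,C_1^{8/5}$. Choose
$$J=\left\lceil64\,m^{4/5}\bigl(C_1KN\ln^2N\bigr)^{3/5}\right\rceil,\qquad Z=\lceil4N/J\rceil.$$
Rounding at most doubles the expression for $J$, so $240\,C_1NJ\ln^2N\le P$. In particular, (30) gives $J\le N$. Hence $Z\le5N/J$ and $I\le3\ln N$, and (17) yields
$$T=40C_0ZJ^2I^2\le C_1NJ\ln^2N\le\frac P{240}.\tag{32}$$
By the choice of $J$,
$$m^{4/3}h^2=2^{10}m^{4/3}KT\le2^{10}m^{4/3}\bigl(C_1KN\ln^2N\bigr)J\le J^{8/3}.$$
Thus Assumption 5(i) holds.

Run Algorithm 1 on (18) from $x_0=0$. Lemma 9 and (21) give $u^b_k=t_k\le T/2$ for all $b\ge T/2$ and $k\le N$. These components alone show that
$$f(x_k)-f^*\ge\frac1T\sum_{b=T/2}^{T-1}\Bigl(b+\frac12-\frac T2\Bigr)=\frac T8,\qquad\|g_k\|^2\ge\frac12.\tag{33}$$

Finally, replace $f(x)$ by $Lf(\tau x)/(5\tau^2)$, where $\tau=\sqrt6\,T/R$. Conditions (7) and (10) are invariant under this scaling. The new function has an $L$-Lipschitz gradient, and $\|x^*\|\le R$ by (19). The bounds (33) become
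$$f(x_k)-f^*\ge\frac{LR^2}{240\,T},\qquad\|g_k\|\ge\frac{LR}{5\sqrt{12}\,T}.$$
Now (32) gives (31). □

**Remark 11.** Suppose that an instance of Algorithm 1 guarantees $f(x_N)-f^*\le C'LR^2/N^2$ for all problems (1), in every dimension, with a fixed $K$. Then either (30) fails or (31) gives $P\ge N^2/C'$. In both cases,
$$m\ge c\,K^{-3/4}\frac{\sqrt N}{\ln^4N},$$
where $c>0$ depends only on $C'$.

## 4. Comparison Results

We first check that the loss in Theorem 10 is not caused by the line search alone. The following fact is classical [15, 16], and we include its short proof.

**Proposition 12.** *If $m\ge N$, then for every problem (1) some sequence produced by Algorithm 1 with $K=1$ satisfies $f(x_N)-f^*\le2LR^2/N^2$.*

*Proof.* Let $x_{k+1}$ minimize $f$ over $x_0+\operatorname{span}\{g_0,\ldots,g_k\}$. Then $g_{k+1}^\top s_k=0$, so Theorem 2(iii) applies. Put $e_k=f(x_k)-f^*$, and assume $e_N>0$.

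The gradients are mutually orthogonal, and $e_k\le g_k^\top(x_0-x^*)$. Bessel's inequality gives $\sum_{k<N}e_k^2/\|g_k\|^2\le R^2$. Comparison with the step $-g_k/L$ gives $\|g_k\|^2\le2L(e_k-e_{k+1})$, so
$$\sum_{k<N}\frac{\|g_k\|^2}{e_k^2}\le2L\sum_{k<N}\Bigl(\frac1{e_{k+1}}-\frac1{e_k}\Bigr)\le\frac{2L}{e_N}.$$
The Cauchy–Schwarz inequality now gives $N^2\le2LR^2/e_N$. □

Table 1 places Theorem 10 among the known lower bounds. The bounds in [8, 11] are stronger for the particular coefficient rules that they treat. Theorem 10 applies to all rules satisfying (10), on a single function.

Table 1: Lower bounds. Errors are divided by $LR^2$, and $K$ is fixed.

| Vectors used in a step | Coefficients | Order of the lower bound |
|---|---|---|
| All past gradients [3] | Arbitrary | Error $N^{-2}$ |
| Current gradient [8] | Fixed in advance | Error $N^{-\log_2(1+\sqrt2)}$ |
| Last $m$ gradients and steps [11] | Exact subspace minimization | $(\kappa/m)\ln(1/\varepsilon)$ iterations, strongly convex case |
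| Last $m$ gradients (Theorem 10) | Arbitrary, subject to (10) | Error $m^{-4/5}N^{-8/5}(\ln N)^{-16/5}$, under (30) |

With $m=2$, Theorem 10 covers the directions (3) and (4) and the variant in [2, Remark 6]. It also covers every member of the family [2, (11)–(12)] whose three free vectors lie in $\operatorname{span}\{g_k,g_{k-1}\}$. It does not cover conjugate gradient directions, since the vector $d_{k-1}$ generally involves all earlier gradients.

The main cases are the standard Armijo condition (5) and exact line search. Condition (6) excludes acceleration for a simpler reason. On $G_b$, starting from $0$, it gives $\delta x_N^2/N\le\delta\sum_ks_k^2\le x_N$, so $x_N\le N/\delta$. The choice $b=2N/\delta$ then leaves a normalized error of order $1/N$.

## 5. Conclusions

We have shown that, in unrestricted dimension, no method that combines a fixed number of successive gradients under an Armijo or exact line search can guarantee a convergence exponent above $8/5$ on smooth convex functions. This holds for the objective error and for the smallest gradient norm, however the coefficients are chosen. To reach Nesterov's rate under these line searches, a member of the Qian–Cui family must therefore use a vector that carries much older gradients.

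Three questions remain open: the best exponent for $m=2$, the corresponding bound for strongly convex functions, and whether a polynomial gap remains when (10) is weakened to $f(x_{k+1})\le f(x_k)$.
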